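\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ret}{Ret}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
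\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A smooth Riemannian formulation for the nearest\\ matrix polynomial of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be an $m\times n$ real or complex matrix polynomial of degree at most $d$, and let $0<r<\min\{m,n\}$. We study the approximation of $P$, in the Frobenius norm, by matrix polynomials of degree at most $d$ and normal rank at most $r$. For square pencils and $r=n-1$, Dopico, Noferini and Nyman turned this problem into the minimization of a nonsmooth function on $U(n)\times U(n)$. We prove that, for all $m,n,d,r$, it is equivalent to minimizing an explicit real-analytic function on a compact manifold of pairs of subspaces. No penalty or regularization is involved. For all inputs outside a proper algebraic subset, every second-order critical point of this function is a nondegenerate local minimizer, and these points are in bijection with the local minimizers of the distance. This is an improvement even for square pencils: we show that the correspondence of local minimizers stated for the formulation on $U(n)\times U(n)$ can fail, and that on an open set of inputs that formulation has second-order critical points which yield nonstationary pencils. We also give the Riemannian gradient, the Hessian and a retraction, and we treat the variant in which the sum of the right minimal indices is specified.
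\end{abstract}

\noindent\textbf{Key words.} singular matrix pencil, matrix polynomial, normal rank, matrix nearness problems, optimization on manifolds, minimal indices, quiver Grassmannian

\smallskip
\noindent\textbf{MSC codes.} 65F55, 65K10, 15A22, 15A54, 14M15

\section{Introduction}

A \emph{matrix polynomial} of grade $d$ is an expression $P=P_0+\lambda P_1+\dots+\lambda^dP_d$ whose coefficients are $m\times n$ real or complex matrices, with $P_d=0$ allowed. When $d=1$ it is a \emph{pencil}. The \emph{normal rank} of $P$ is its rank over the field of rational functions, and a square $P$ is \emph{singular} if this rank is not full. A linear differential-algebraic system with a singular matrix polynomial is not uniquely solvable, and the eigenvalues of a nearly singular matrix polynomial can be extremely sensitive. One would therefore like to find a singular matrix polynomial nearest to $P$ or, more generally, a nearest one of normal rank at most $r$.

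For square pencils the question goes back to Byers, He and Mehrmann \cite{bhm}. It has since been approached, for pencils and for higher degrees, through differential equations \cite{gg,glm} and through structured perturbations of block Toeplitz matrices \cite{db,ghl}; see also the survey \cite{np26}. Building on an idea of Noferini and Poloni \cite{np}, Dopico, Noferini and Nyman \cite[Theorem 3.4]{dnn} proved that the squared distance from an $n\times n$ pencil to the singular pencils is the minimum of an explicit function on the compact manifold $U(n)\times U(n)$. Their theorem also states that global and local minimizers of the two problems correspond. The function is not differentiable everywhere, and local convergence of the resulting method was left open. Moreover, the argument rests on the generalized Schur form, which is not available for three or more coefficients.

Two later approaches reach higher degrees and lower ranks, and each gives up part of this picture. The Riemann-Oracle method of Gnazzo, Noferini, Nyman and Poloni \cite{oracle} optimizes over polynomial null vectors. Its search space is compact, but its objective function can be discontinuous and has to be regularized. Das, Dmytryshyn, Dopico and Gulliksson \cite{dddg} treat all $m,n,d,r$ by means of the generic factorizations of \cite{ddv}. Their objective function is a polynomial, but the search space is not compact. For $d>1$ the factorizations are in general only dense in the feasible set \cite[Theorem 2]{dddg}, and the convergence analysis assumes bounded iterates.

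We show that exactness, smoothness and compactness can be had together. The optimization variable is a pair of spaces $W,V$ of polynomial vectors such that
\[
W+\lambda W\subseteq V,\qquad \dim V=\dim W+r,
\]
and the objective function is the sum of the squared distances from the columns of $P$ to $V$. Our main results, Theorems \ref{thm:main} and \ref{thm:generic}, improve \cite[Theorem 3.4]{dnn} in three ways. (a) The equivalence holds for every size, grade and rank, over both $\R$ and $\C$, with a real-analytic objective function. (b) The local minimizers of the distance are characterized for every input. The characterization stated in \cite{dnn} is not correct in general (Example \ref{ex:local}), although the statement there about global minimizers is unaffected. (c) For generic inputs, every second-order critical point is a nondegenerate minimizer and yields a local minimizer of the distance. The formulation of \cite{dnn} lacks this property on an open set of inputs (Proposition \ref{prop:schur}). The problem remains nonconvex, and we make no claim about the cost of finding a global minimizer.

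Several ingredients are known. The manifolds that we use are quiver Grassmannians of a rigid representation of the Kronecker quiver. Over $\C$, their smoothness and dimension are special cases of results of Caldero and Reineke \cite{cr}; see also \cite{ce}, and \cite{stromme} for the related description of Quot schemes by pairs of subspaces. We include a direct proof, which covers $\R$ and gives a conditioning bound. Rank factorizations with matching degrees are studied in \cite{ddv}. The elimination of linear variables by an orthogonal projection follows \cite{dnn,oracle,np}. Optimization on a desingularization was proposed for constant matrices of bounded rank in \cite{ko}, and Levin, Kileel and Boumal \cite{lkb} investigated in general how a smooth parametrization can create spurious minimizers and critical points. Our contribution is the reformulation of the nearness problem on these manifolds and the analysis of its minimizers.

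Section \ref{sec:problem} fixes the notation and states the problem. Section \ref{sec:riem} proves the equivalence and derives the quantities needed by a Riemannian solver. Generic inputs are analyzed in Section \ref{sec:generic}, and a specified sum of minimal indices in Section \ref{sec:index}. Section \ref{sec:pencils} returns to pencils and compares the two formulations, and Section \ref{sec:conclusion} concludes. A technical proof concerning Schur forms is placed in Appendix \ref{sec:app}.

\section{The nearest bounded rank polynomial problem}\label{sec:problem}

Throughout, $\F\in\{\R,\C\}$, $d\ge1$ and $0<r<\min\{m,n\}$. We write $\F[\lambda]_d^{m\times n}$ for the space of $m\times n$ matrix polynomials of grade $d$, with the norm
\[
\|P\|^2=\sum_{j=0}^d\|P_j\|_F^2 .
\]
Norms of matrices and of tuples of matrices are Frobenius norms, $\langle\cdot,\cdot\rangle$ is the associated real inner product, and $\|\cdot\|_2$ is the operator norm. We set $\cH_j=\F[\lambda]_j^{m}$. By stacking coefficients we identify $\cH_d$ with $\F^{m(d+1)}$, and $P$ with a constant matrix $\widehat P\in\F^{m(d+1)\times n}$. Let
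\[
\cS=\{S\in\F[\lambda]_d^{m\times n} : S\text{ has normal rank at most }r\}.
\]

\begin{problem}\label{problem}
For $P\in\F[\lambda]_d^{m\times n}$, find the value and a minimizer of
\begin{equation}\label{eq:problem}
\min_{S\in\cS}\|P-S\|^2 .
\end{equation}
\end{problem}

The problem of \cite{dnn} is the case $d=1$, $m=n$, $r=n-1$. Put $\overline\C=\C\cup\{\infty\}$ and $S(\infty)=S_d$. The elements of $\cS$ that have normal rank exactly $r$ and no finite or infinite eigenvalue form the set
\[
\cS^\circ=\{S\in\cS:\rank S(\mu)=r\text{ for all }\mu\in\overline\C\}.
\]
For a matrix polynomial $S$, the spaces $\ran S$ and $\ker S$ are taken over $\F(\lambda)$. A property holds for \emph{generic} $P$ if it holds outside the zero set of a nonzero real polynomial in the real and imaginary parts of the entries of $\widehat P$. In particular, it then holds on an open set of full measure.

We need the following facts from \cite{forney}. A polynomial matrix $L$ is a \emph{minimal basis} of its range if $L(\mu)$ has full column rank for all $\mu\in\C$ and the leading coefficients of its columns are linearly independent.
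\begin{itemize}
\item[(F1)] Every subspace of $\F(\lambda)^m$ has a minimal basis. Its column degrees $\delta_i$ depend only on the subspace, and are called its minimal indices. Those of $\ker S$ are the \emph{right minimal indices} of $S$.
\item[(F2)] If $L$ is a minimal basis and $v=Lc$ is a polynomial vector, then $c$ is polynomial and $\deg v=\max_i(\delta_i+\deg c_i)$.
\item[(F3)] The minimal indices of $\ker S$ and those of $\ran S^T$ have the same sum.
\end{itemize}

\section{A Riemannian formulation for every grade and rank}\label{sec:riem}

\subsection{Reformulating the problem}

Let $\Gr_k(\cH)$ be the Grassmannian of $k$-dimensional $\F$-linear subspaces of $\cH$. For $0\le k\le rd$ define
\[
\cM_k=\{(W,V)\in\Gr_k(\cH_{d-1})\times\Gr_{k+r}(\cH_d): W+\lambda W\subseteq V\},
\]
and let $\cM$ be the disjoint union of $\cM_0,\dots,\cM_{rd}$. With $x=(W,V)\in\cM$ we associate the linear space
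\[
\cL_x=\{S\in\F[\lambda]_d^{m\times n}:\text{every column of $S$ belongs to }V\}.
\]
These spaces take over the role that singular triangular pencils have in \cite{dnn}. We first describe them through factorizations.

A \emph{profile} is a tuple $\rho=(\rho_1,\dots,\rho_r)$ of integers between $0$ and $d$. A \emph{left $\rho$-factor} is an $m\times r$ polynomial matrix $L$ whose $i$th column $\ell_i$ has degree at most $d-\rho_i$. A \emph{right $\rho$-factor} is an $r\times n$ polynomial matrix $R$ whose $i$th row has degree at most $\rho_i$. We define $L(\infty)$ by taking the coefficient of $\lambda^{d-\rho_i}$ in column $i$, and $R(\infty)$ by taking that of $\lambda^{\rho_i}$ in row $i$. Then $(LR)(\mu)=L(\mu)R(\mu)$ on all of $\overline\C$.

We call $L$ \emph{admissible} if the vectors $\lambda^j\ell_i$, $1\le i\le r$, $0\le j\le\rho_i$, are linearly independent over $\F$. This is an open condition, and it does not require $L$ to have normal rank $r$. An admissible $L$ defines a point $x(L)=(W,V)$ of $\cM_k$, where $k=\sum_i\rho_i$, by
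\begin{equation}\label{eq:chain}
W=\spann_\F\{\lambda^j\ell_i:0\le j<\rho_i\},\qquad
V=\spann_\F\{\lambda^j\ell_i:0\le j\le\rho_i\}.
\end{equation}
The space $\cL_{x(L)}$ consists of the products $LR$ with $R$ a right $\rho$-factor. The choice $\ell_i=e_i$ shows that no $\cM_k$ is empty. In what follows, $J_0,J_1:\cH_{d-1}\to\cH_d$ are the isometries $J_0w=w$ and $J_1w=\lambda w$.

\begin{lemma}\label{lem:chain}
Every $x\in\cM$ equals $x(L)$ for some profile $\rho$ and some admissible left $\rho$-factor $L$.
\end{lemma}

\begin{proof}
Let $x=(W,V)\in\cM_k$. The restriction of $zJ_0-J_1$ to a map $W\to V$ is a $(k+r)\times k$ pencil in $z$. Multiplication by $z-\lambda$ is injective on complex polynomial vectors, and so is $J_0$. Hence this pencil has full column rank for all $z\in\overline\C$. Its Kronecker canonical form over $\F$ \cite[Ch.~XII]{gant} therefore consists of $r$ left singular blocks only, of sizes $(\rho_i+1)\times\rho_i$ with $\rho_i\ge0$. In other words, there are bases $\{w_{ij}:0\le j<\rho_i\}$ of $W$ and $\{v_{ij}:0\le j\le\rho_i\}$ of $V$ with $w_{ij}=v_{ij}$ and $\lambda w_{ij}=v_{i,j+1}$. Put $\ell_i=v_{i0}$. Since $0\ne\lambda^{\rho_i}\ell_i\in\cH_d$, we have $\rho_i\le d$ and $\deg\ell_i\le d-\rho_i$.
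\end{proof}

\begin{lemma}\label{lem:cover}
The spaces $\cL_x$ have the following properties.
\begin{enumerate}
\item $\cS=\bigcup_{x\in\cM}\cL_x$. If the right minimal indices of $S\in\cS$ sum to $k$, then $S\in\cL_x$ for some $x\in\cM_k$.
\item If $S\in\cS^\circ$, there is exactly one $x=(W,V)\in\cM$ with $S\in\cL_x$, namely
\begin{equation}\label{eq:unique}
W=\cH_{d-1}\cap\ran S,\qquad V=\cH_d\cap\ran S .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:chain}, every element of $\cL_x$ is a product $LR$ with inner size $r$, so $\cL_x\subseteq\cS$. Conversely, let $S$ have normal rank $s\le r$. Let $R^T$ be a minimal basis of $\ran S^T$, with degrees $\rho_1,\dots,\rho_s$. By (F3), their sum $k$ is the sum of the right minimal indices of $S$. By (F2), $S=LR$, where $L$ is polynomial and its $i$th column has degree at most $d-\rho_i$. As $L$ has normal rank $s$, we have $\rho_i\le d$, and \eqref{eq:chain} defines spaces of dimensions $k\le sd$ and $k+s$. (Both spaces are zero if $s=0$.) Since $k+r<m(d+1)$, the second can be enlarged to dimension $k+r$ within $\cH_d$. This proves item 1.

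Now let $S\in\cS^\circ\cap\cL_x$, and write $x=x(L)$ and $S=LR$. Then $L(\mu)$ has rank $r$ for all $\mu\in\overline\C$. Thus $L$ is a minimal basis of $\ran S$ with column degrees $d-\rho_i$, and (F2) turns \eqref{eq:chain} into \eqref{eq:unique}.
\end{proof}

The profile is in general not constant on $\cM_k$. That $\cM_k$ is nevertheless smooth, also where the profile jumps, comes from the solvability of a pair of Sylvester equations.

\begin{lemma}\label{lem:sylv}
For all linear maps $C_0,C_1:\cH_{d-1}\to\cH_d$ there are linear maps $X$ on $\cH_d$ and $Y$ on $\cH_{d-1}$ such that
\[
J_iY-XJ_i=C_i\quad(i=0,1),\qquad \|(X,Y)\|\le2d\,\|(C_0,C_1)\| .
\]
\end{lemma}

\begin{proof}
Passing to the adjoint operator, we must show that $\|(Z_0,Z_1)\|\le2d\,\|(E,E')\|$ for all $Z_0,Z_1$, where $E=J_0^*Z_0+J_1^*Z_1$ and $E'=Z_0J_0^*+Z_1J_1^*$. Partition all matrices into $m\times m$ blocks, indexed from $0$. With the convention $Z_0[a,d]=Z_1[a,-1]=0$,
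\begin{align*}
E[a,b]&=Z_0[a,b]+Z_1[a+1,b], && 0\le a,b\le d-1,\\
E'[a,b]&=Z_0[a,b]+Z_1[a,b-1], && 0\le a,b\le d .
\end{align*}
For each integer $c$ with $|c|\le d$, consider the sequence
\[
\dots,\ Z_0[b+c,b],\ Z_1[b+c+1,b],\ Z_0[b+c+1,b+1],\ \dots
\]
Its terms with row index in $[0,d]$ and column index in $[0,d-1]$ form a consecutive string of length $N\le2d$. These strings partition the blocks of $Z_0$ and $Z_1$.

The sum of two neighbours in a string is a block of $E$ or $E'$. One end of the string is also a block of $E'$: the first term is $Z_0[c,0]=E'[c,0]$ if $c\ge0$, and the last term is $Z_1[d+c,d-1]=E'[d+c,d]$ if $c<0$. This assigns $N$ blocks of $(E,E')$ to the string, and each term of the string is a signed sum of some of them. By the Cauchy--Schwarz inequality, the squared norm of the string is at most $N^2$ times the total squared norm of its assigned blocks. No block is assigned twice, so summing over $c$ gives the bound.
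\end{proof}

Fix $x=(W,V)\in\cM_k$. With respect to $\cH_{d-1}=W\oplus W^\perp$ and $\cH_d=V\oplus V^\perp$ we have
\[
J_i=\begin{bmatrix}J_i^{11}&J_i^{12}\\0&J_i^{22}\end{bmatrix},\qquad i=0,1 .
\]
The pairs of subspaces near $x$ are the pairs of graphs of linear maps $\Phi:W\to W^\perp$ and $\Psi:V\to V^\perp$. We refer to $\xi=(\Phi,\Psi)$ as \emph{graph coordinates}. The point with coordinates $\xi$ belongs to $\cM_k$ if and only if
\begin{equation}\label{eq:riccati}
\cK_x\xi=q_x(\xi),\qquad\text{where}\quad
\cK_x\xi=(J_i^{22}\Phi-\Psi J_i^{11})_{i=0,1},\quad
q_x(\xi)=(\Psi J_i^{12}\Phi)_{i=0,1}.
\end{equation}

\begin{proposition}\label{prop:manifold}
For every $x\in\cM_k$ the operator $\cK_x$ is surjective, and its pseudoinverse satisfies $\|\cK_x^\dagger\|_2\le2d$. The set $\cM_k$ is a compact analytic submanifold of the product of the two Grassmannians, with tangent spaces $\ker\cK_x$ and
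\[
\dim_\F\cM_k=m(rd+r-k)-r^2 .
\]
\end{proposition}

\begin{proof}
Given $C_0,C_1:W\to V^\perp$, extend them by zero on $W^\perp$ and take $X,Y$ from Lemma \ref{lem:sylv}. Let $\Phi$ and $\Psi$ be the $(2,1)$ blocks of $Y$ and $X$, respectively. The $(2,1)$ block of $J_iY-XJ_i=C_i$ reads $J_i^{22}\Phi-\Psi J_i^{11}=C_i$. This proves the statements on $\cK_x$. The implicit function theorem now applies to \eqref{eq:riccati}. With $p=\dim V^\perp=m(d+1)-k-r$, it gives the dimension $k(md-k)+(k+r)p-2kp$, which simplifies to the stated value. Finally, $\cM_k$ is a closed subset of a compact space.
\end{proof}

We give $\cM_k$ the Riemannian metric induced by the Grassmannians, for which the norm of $\xi\in\ker\cK_x$ is $\|\xi\|$. Let $\Pi_V$ be the orthogonal projector onto $V$. The orthogonal projection $\cP_x(P)$ of $P$ onto $\cL_x$ is obtained by applying $\Pi_V$ to each column of $P$. Our objective function is
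\begin{equation}\label{eq:f}
f(x)=\|P-\cP_x(P)\|^2=\|(I-\Pi_V)\widehat P\|^2,\qquad x=(W,V)\in\cM .
\end{equation}
Since $\cM$ is compact and $\cP_x$ is continuous in $x$, we have the following property, which will be used repeatedly.
\begin{itemize}
\item[(C)] If $S_j\in\cL_{x_j}$ and $S_j\to S$, then $(x_j)$ has an accumulation point, and $S\in\cL_x$ for every accumulation point $x$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $P\in\F[\lambda]_d^{m\times n}$, the function \eqref{eq:f} is real-analytic on the compact manifold $\cM$, and the following hold.
\begin{enumerate}
\item The minimum of $f$ on $\cM$ is the value of \eqref{eq:problem}.
\item A point $x$ is a global minimizer of $f$ if and only if $\cP_x(P)$ is a global minimizer of \eqref{eq:problem}. Every global minimizer of \eqref{eq:problem} has this form.
\item A matrix polynomial $S\in\cS$ is a local minimizer of \eqref{eq:problem} if and only if every $x\in\cM$ with $S\in\cL_x$ satisfies $\cP_x(P)=S$ and is a local minimizer of $f$.
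\item If $\cP_x(P)\in\cS^\circ$, then $x$ is a local minimizer of $f$ if and only if $\cP_x(P)$ is a local minimizer of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
The projector $\Pi_V$ is a real-analytic function of $V$, so $f$ is real-analytic by Proposition \ref{prop:manifold}. The unique point of $\cL_x$ nearest to $P$ is $\cP_x(P)$, and the union of the spaces $\cL_x$ is $\cS$. Items 1 and 2 follow.

Let $S$ be a local minimizer of \eqref{eq:problem}, and let $S\in\cL_x$. Then $S$ is a local minimizer of the distance on the linear space $\cL_x\subseteq\cS$, so $S=\cP_x(P)$. For $x'$ near $x$, the point $\cP_{x'}(P)\in\cS$ is near $S$, and hence $f(x')\ge f(x)$.

Conversely, suppose that $S$ is not a local minimizer. Choose $S_j\to S$ in $\cS$ with $\|P-S_j\|<\|P-S\|$, and $x_j$ with $S_j\in\cL_{x_j}$. By (C) we may assume that $x_j\to x$ and $S\in\cL_x$. If $\cP_x(P)=S$, then $f(x_j)\le\|P-S_j\|^2<f(x)$, so $x$ is not a local minimizer of $f$. This proves item 3. Item 4 follows from item 3 and the uniqueness in Lemma \ref{lem:cover}.
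\end{proof}

\subsection{Retraction, gradient and Hessian}\label{sec:algo}

A Riemannian solver \cite{ams} needs a retraction and the first two derivatives of $f$. We use an orthographic retraction \cite{am} in graph coordinates. It is computed by solving \eqref{eq:riccati} with the fixed point iteration that Stewart \cite{stewart} used for deflating subspaces. The guaranteed step length depends only on $d$.

\begin{proposition}\label{prop:retraction}
Let $x=(W,V)\in\cM$, and let $\xi=(\Phi,\Psi)\in\ker\cK_x$.
\begin{enumerate}
\item If $\|\xi\|\le1/(12d)$, then the iteration $\zeta_0=0$, $\zeta_{j+1}=\cK_x^\dagger q_x(\xi+\zeta_j)$ converges to a limit $\zeta$, and $\|\zeta_j-\zeta\|\le2^{-j}\|\xi\|$. The point $\Ret_x(\xi)$ with graph coordinates $\xi+\zeta$ lies in $\cM$, and $\Ret$ is a second-order retraction.
\item Let $G_1,G_2$ be the components of $\widehat P$ in $V$ and $V^\perp$, and put $\gamma=(0,-2G_2G_1^*)$. Then
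\begin{align*}
\grad f(x)&=(I-\cK_x^\dagger\cK_x)\gamma,\\
\tfrac12\langle\xi,\Hess f(x)[\xi]\rangle&=\|\Psi G_1\|^2-\|\Psi^*G_2\|^2+\langle\gamma,\cK_x^\dagger q_x(\xi)\rangle .
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
From $\|J_i^{12}\|_2\le1$ we get $\|q_x(\eta)\|\le\|\eta\|^2/\sqrt2$ and $\|\mathrm Dq_x(\eta)\|_2\le\sqrt2\|\eta\|$. On the ball $\|\zeta\|\le\|\xi\|$, the map $\zeta\mapsto\cK_x^\dagger q_x(\xi+\zeta)$ is therefore bounded by $4\sqrt2d\|\xi\|^2\le\|\xi\|/2$, and its Lipschitz constant is at most $4\sqrt2d\|\xi\|<1/2$. It is thus a contraction of that ball. Its fixed point satisfies $\cK_x(\xi+\zeta)=q_x(\xi+\zeta)$, and depends smoothly on $(x,\xi)$ by the implicit function theorem. Moreover,
\begin{equation}\label{eq:zeta}
\zeta=\cK_x^\dagger q_x(\xi)+O(\|\xi\|^3),\qquad\zeta\perp\ker\cK_x .
\end{equation}
Graph coordinates differ from normal coordinates on a Grassmannian by terms of order three. Hence the curve $t\mapsto\Ret_x(t\xi)$ has initial velocity $\xi$ and initial acceleration normal to $\cM$, which proves item 1.

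In graph coordinates, the expression \eqref{eq:f} becomes
\[
\|(I+\Psi\Psi^*)^{-1/2}(G_2-\Psi G_1)\|^2
=f(x)+\langle\gamma,\xi\rangle+\|\Psi G_1\|^2-\|\Psi^*G_2\|^2+O(\|\xi\|^3).
\]
Replacing $\xi$ by $\xi+\zeta$ and using \eqref{eq:zeta} gives the Taylor expansion of $f\circ\Ret_x$, and with it item 2.
\end{proof}

Since $\|\cK_x\|_2\le2$, all the least-norm problems above have condition number at most $4d$, whatever $m,n,r,x$ and $P$ are.

\section{Local minimizers for generic inputs}\label{sec:generic}

A point is \emph{second-order critical} for a smooth function if the gradient vanishes there and the Hessian is positive semidefinite. It is a \emph{nondegenerate minimizer} if the Hessian is in addition positive definite. Second-order criticality is the condition that a solver can test. We now show that, for generic $P$, it is enough to guarantee a local minimizer of Problem \ref{problem}.

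It is convenient to restore the variables eliminated in \eqref{eq:f}. Define
\[
\cE=\{(x,S):x\in\cM,\ S\in\cL_x\},\qquad\pi(x,S)=S,\qquad g_P(y)=\|P-\pi(y)\|^2 .
\]
The set $\cE$ is a vector bundle over $\cM$. Choose locally a smooth family of isometries $\Gamma_x:\F^{n(k+r)}\to\cL_x$. In the parametrization $(x,c)\mapsto(x,\cP_x(P)+\Gamma_xc)$ of $\cE$ we have
\begin{equation}\label{eq:split}
g_P=f(x)+\|c\|^2 .
\end{equation}
Thus $x\mapsto(x,\cP_x(P))$ matches the second-order critical points of $f$ with those of $g_P$, and it does the same for nondegenerate minimizers.

We need two lemmas on the differential of $\pi$. The first says that, outside $\cS^\circ$, some variation of the factors destroys a polynomial null vector to first order.

\begin{lemma}\label{lem:null}
Let $L$ be an admissible left $\rho$-factor, let $R$ be a right $\rho$-factor, and put $S=LR$. Suppose that for all left and right $\rho$-factors $\dot L,\dot R$ and all $0\le j\le rd$, the matrix polynomial $\dot S=\dot LR+L\dot R$ satisfies
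\begin{align}
v\in\F[\lambda]_j^n,\ \ Sv=0\quad&\Longrightarrow\quad\dot Sv\in S\,\F[\lambda]_j^n,\label{eq:right}\\
u\in\F[\lambda]_j^m,\ \ S^Tu=0\quad&\Longrightarrow\quad\dot S^Tu\in S^T\F[\lambda]_j^m.\label{eq:left}
\end{align}
Then $S\in\cS^\circ$.
\end{lemma}

\begin{proof}
As $r<\min\{m,n\}$, there are nonzero polynomial vectors $v\in\ker S$ and $u\in\ker S^T$. Choose them of least degrees $p$ and $p'$. By Cramer's rule $p,p'\le rd$. By minimality the entries of each vector are coprime. Hence $v(\mu)\ne0$ and $u(\mu)\ne0$ for all $\mu\in\overline\C$, where the values at infinity are the leading coefficients.

\emph{Step 1: $\ker S\subseteq\ker R$.} Let $b\in\F[\lambda]^r$ satisfy $\deg b_i\le d-\rho_i$, and let $1\le h\le m$. Taking $\dot L=e_hb^T$ and $\dot R=0$ in \eqref{eq:left}, we obtain $\eta_h\in\F[\lambda]_{p'}^m$ such that
\begin{equation}\label{eq:eta}
u_h\,b^TR=\eta_h^TLR .
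\end{equation}
Choose $h$ with $u_h\ne0$, and take $b=e_1,\dots,e_r$. This shows that each row of $R$ annihilates $\ker S$.

\emph{Step 2: $R(\mu)$ has rank $r$ for all $\mu\in\overline\C$.} Let $c\in\F[\lambda]^r$ satisfy $\deg c_i\le\rho_i$. For each $h$ with $v_h\ne0$, take $\dot L=0$ and $\dot R=ce_h^T$ in \eqref{eq:right}. We obtain $\theta_h\in\F[\lambda]_p^n$ with $v_hLc=S\theta_h$. All the rational vectors $\theta_h/v_h$ have the same image $Lc$ under $S$. By Step 1, the vector
\[
\widetilde c=R\theta_h/v_h
\]
does not depend on $h$. At each point of $\C$ some $v_h$ is nonzero, so $\widetilde c$ is polynomial. Some $v_h$ has degree $p$, so $\deg\widetilde c_i\le\rho_i$. Now $L(\widetilde c-c)=0$ is an $\F$-linear relation among the vectors $\lambda^j\ell_i$ with $0\le j\le\rho_i$. Admissibility gives $\widetilde c=c$, that is,
\[
v_hc=R\theta_h\qquad\text{whenever }v_h\ne0 .
\]
Given $\mu$, choose $h$ with $v_h(\mu)\ne0$. If $\mu$ is finite, take $c=e_i$ and evaluate at $\mu$. If $\mu=\infty$, take $c=\lambda^{\rho_i}e_i$ and compare the coefficients of $\lambda^{p+\rho_a}$ in each row $a$. In both cases $e_i$ lies in the range of $R(\mu)$, for every $i$.

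\emph{Step 3: $L(\mu)$ has rank $r$ for all $\mu\in\overline\C$.} By Step 2 we can cancel $R$ in \eqref{eq:eta}, so $u_hb^T=\eta_h^TL$. Choose $h$ with $u_h(\mu)\ne0$. Take $b=e_i$ if $\mu$ is finite, and $b=\lambda^{d-\rho_i}e_i$ if $\mu=\infty$. Evaluating as in Step 2 shows that every $e_i^T$ lies in the row space of $L(\mu)$.

It follows that $S(\mu)=L(\mu)R(\mu)$ has rank $r$ on all of $\overline\C$.
\end{proof}

\begin{lemma}\label{lem:immersion}
If $y=(x,S)\in\cE$ and $S\in\cS^\circ$, then $\mathrm D\pi(y)$ is injective.
\end{lemma}

\begin{proof}
Let $x=(W,V)$, and let $(x(t),S(t))$ be a smooth curve in $\cE$ through $y$ with $\dot S(0)=0$. Let $(\Phi(t),\Psi(t))$ be the graph coordinates of $x(t)$. We must show that their derivatives $\dot\Phi,\dot\Psi$ at $t=0$ vanish.

Fix $v\in V$. All columns of $[\,S(t)\ \ v+\Psi(t)v\,]$ lie in the second subspace of $x(t)$, so this matrix has normal rank at most $r$ by Lemma \ref{lem:chain}. Differentiate its minors of order $r+1$ that contain the last column. As $\dot S(0)=0$, we find that the corresponding minors of $[\,S\ \ \dot\Psi v\,]$ vanish. Since $S$ has normal rank $r$, \eqref{eq:unique} gives $\dot\Psi v\in\cH_d\cap\ran S=V$. But $\dot\Psi v\in V^\perp$, so $\dot\Psi=0$.

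The equation $\cK_x(\dot\Phi,0)=0$ now gives $J_0^{22}\dot\Phi=0$, that is, $\dot\Phi w\in V$ for all $w\in W$. By \eqref{eq:unique}, $\dot\Phi w\in\cH_{d-1}\cap V=W$. Hence $\dot\Phi=0$ as well.
\end{proof}

The idea of the next proof is to follow a second-order critical point as $P$ varies. Semidefiniteness of the Hessian forces the approximant to move in every direction in the range of $\mathrm D\pi$, and this supplies the hypotheses of Lemma \ref{lem:null}.

\begin{proposition}\label{prop:generic}
Let $\cN\subseteq\cS$ be a semialgebraic set, possibly empty, with empty interior in $\cS$. For generic $P$, every second-order critical point $x$ of $f$ is a nondegenerate minimizer and satisfies $\cP_x(P)\in\cS^\circ\setminus\cN$.
\end{proposition}

\begin{proof}
By \eqref{eq:split} we may work with $g_P$. Call $(P,y)$ \emph{exceptional} if $y$ is second-order critical for $g_P$ and, in addition, either $y$ is not a nondegenerate minimizer or $\pi(y)\notin\cS^\circ\setminus\cN$.

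\emph{Step 1: a differentiable family of exceptional pairs.} Represent subspaces by their orthogonal projectors. Then $\cE$ is a real algebraic set and an embedded submanifold of a Euclidean space. A point $y$ is second-order critical, or a nondegenerate minimizer, exactly when
\[
\liminf_{y'\to y,\ y'\in\cE\setminus\{y\}}\frac{g_P(y')-g_P(y)}{\|y'-y\|^2}
\]
is nonnegative, or positive, respectively. By the Tarski--Seidenberg theorem, the exceptional pairs form a semialgebraic set, and so do the inputs $P$ that occur in them. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. It therefore suffices to derive a contradiction from the assumption that the set of these inputs has an interior point.

A semialgebraic projection admits a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite[Chs.~6 and 7]{vdd}. Thus there are a nonempty open set $\Omega$ of inputs and a $C^1$ map $y:\Omega\to\cE$ such that $(P,y(P))$ is exceptional for all $P\in\Omega$. Write $\sigma(P)=\pi(y(P))$. Consider the finitely many $\F$-linear maps
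\begin{equation}\label{eq:conv}
v\mapsto\sigma(P)v\ \text{ on }\F[\lambda]_j^n,\qquad
u\mapsto\sigma(P)^Tu\ \text{ on }\F[\lambda]_j^m,\qquad0\le j\le rd .
\end{equation}
The rank of a continuous family of linear maps attains its maximum on an open set. After shrinking $\Omega$ finitely many times, each map in \eqref{eq:conv} has constant rank on $\Omega$.

\emph{Step 2: the range of $\mathrm D\sigma$.} Fix $P\in\Omega$ and a real chart of $\cE$ around $y(P)$, and use real orthonormal coordinates on $\F[\lambda]_d^{m\times n}$. Let $H$ be the Hessian matrix of $g_P$ at $y(P)$, let $D=\mathrm D\pi(y(P))$, and let $M=\mathrm Dy(P)$. Criticality means that
\[
2\,\mathrm D\pi(y(P'))^T\big(\pi(y(P'))-P'\big)=0
\]
for all $P'$ near $P$. Differentiation at $P'=P$ gives
\begin{equation}\label{eq:HM}
HM=2D^T .
\end{equation}
Consequently $2D=M^TH$ and $2\,\mathrm D\sigma(P)=2DM=M^THM$. Since $H$ is positive semidefinite, $M^THM$ has the same range as $M^TH^{1/2}$, and this contains the range of $M^TH$. We conclude that
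\begin{equation}\label{eq:ranges}
\ker H\subseteq\ker D,\qquad\ran D\subseteq\ran\mathrm D\sigma(P).
\end{equation}

\emph{Step 3: $\sigma(P)\in\cS^\circ$ and $H$ is positive definite.} By Lemma \ref{lem:chain}, $y(P)=(x(L),S)$ with $L$ admissible and $S=LR$. Let $\dot L,\dot R$ be left and right factors with the same profile. For small real $t$,
\[
t\mapsto\big(x(L+t\dot L),\,(L+t\dot L)(R+t\dot R)\big)
\]
is a smooth curve in $\cE$. Hence $\dot S=\dot LR+L\dot R$ belongs to $\ran D$. By \eqref{eq:ranges}, there is $\dot P$ such that $S(t)=\sigma(P+t\dot P)$ has derivative $\dot S$ at $t=0$.

Let $j\le rd$, and let $v\in\F[\lambda]_j^n$ satisfy $Sv=0$. The ranks in \eqref{eq:conv} are constant, so the orthogonal projection $v(t)$ of $v$ onto the kernel of $S(t)$ in $\F[\lambda]_j^n$ is $C^1$ in $t$. Differentiating $S(t)v(t)=0$ gives $\dot Sv=-S\dot v(0)$. This is \eqref{eq:right}, and \eqref{eq:left} follows in the same way. Lemma \ref{lem:null} yields $S\in\cS^\circ$. Then $D$ is injective by Lemma \ref{lem:immersion}, and $H$ is positive definite by \eqref{eq:ranges}.

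\emph{Step 4: the contradiction.} Step 3 applies at every point of $\Omega$. As all the pairs $(P,y(P))$ are exceptional, $\sigma(\Omega)\subseteq\cN$. On the other hand, $M=2H^{-1}D^T$ is surjective, so $y(\Omega)$ is a neighbourhood of $y(P)$ in $\cE$. Let $S_j\to S$ in $\cS$, and choose $x_j$ with $S_j\in\cL_{x_j}$. By (C) and the uniqueness in Lemma \ref{lem:cover}, $(x_j,S_j)\to y(P)$. Thus $S_j\in\sigma(\Omega)\subseteq\cN$ for large $j$. This makes $S$ an interior point of $\cN$ in $\cS$, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:generic}
For generic $P\in\F[\lambda]_d^{m\times n}$ and all $x\in\cM$, the following are equivalent:
\begin{enumerate}
\item $x$ is a second-order critical point of $f$;
\item $x$ is a nondegenerate minimizer of $f$;
\item $x$ is a local minimizer of $f$;
\item $\cP_x(P)$ is a local minimizer of \eqref{eq:problem}.
\end{enumerate}
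There are finitely many such points, and $x\mapsto\cP_x(P)$ maps them bijectively onto the local minimizers of \eqref{eq:problem}. All these local minimizers have normal rank $r$ and no eigenvalues.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:generic} with $\cN=\emptyset$. It shows that item 1 implies item 2 and $\cP_x(P)\in\cS^\circ$. Item 2 implies item 3, and item 3 implies item 1, for any smooth function. Theorem \ref{thm:main}(4) then shows that item 3 implies item 4, and Theorem \ref{thm:main}(3) gives the converse.

The map $x\mapsto\cP_x(P)$ is onto the local minimizers by Lemma \ref{lem:cover}(1) and Theorem \ref{thm:main}(3). It is one-to-one by Lemma \ref{lem:cover}(2). Finally, the second-order critical points form a closed subset of the compact manifold $\cM$, and each of them is isolated by item 2. Hence their number is finite.
\end{proof}

\begin{corollary}\label{cor:conv}
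Let $P$ be generic.
\begin{enumerate}
\item Suppose that $x_j\in\cM$, $\|\grad f(x_j)\|\to0$ and $\liminf_j\lambda_{\min}(\Hess f(x_j))\ge0$. Then the distance from $\cP_{x_j}(P)$ to the set of local minimizers of \eqref{eq:problem} tends to zero.
\item The Riemannian Newton method for $f$, with the retraction of Proposition \ref{prop:retraction}, converges locally and at least quadratically to each of the points in Theorem \ref{thm:generic}.
\end{enumerate}
\end{corollary}

\begin{proof}
Every subsequence of $(x_j)$ has an accumulation point, which is second-order critical. This gives item 1. Item 2 holds because the Riemannian Newton method converges locally quadratically at any critical point of a smooth function where the Hessian is invertible \cite[Section 6.3]{ams}.
\end{proof}

\begin{remark}
Let $\F=\C$. The method of \cite{dddg} searches among the products $LR$ whose profile satisfies $|\rho_i-\rho_j|\le1$ for all $i,j$. These products form a semialgebraic set that is dense in $\cS$ \cite[Theorem 2]{dddg}. Taking its complement as $\cN$ in Proposition \ref{prop:generic} shows that, for generic $P$, this restriction loses no local minimizer of \eqref{eq:problem}.
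\end{remark}

\section{Nearest matrix polynomial with a specified sum of minimal indices}\label{sec:index}

Each manifold $\cM_k$ solves a nearness problem of its own. Let $\cS^k$ be the set of $S\in\cS$ that have normal rank $r$ and right minimal indices summing to $k$. For square pencils and $r=n-1$, this fixes the only right minimal index, as in \cite[Section 5]{dnn}.

\begin{theorem}\label{thm:index}
For $0\le k\le rd$ we have $\overline{\cS^k}=\bigcup_{x\in\cM_k}\cL_x$. Therefore, for every $P$,
\[
\inf_{S\in\cS^k}\|P-S\|^2=\min_{x\in\cM_k}f(x).
\]
For generic $P$ the infimum is attained.
\end{theorem}

\begin{proof}
The union is closed by (C), and it contains $\cS^k$ by Lemma \ref{lem:cover}(1). The two items of that lemma together also show that
\begin{equation}\label{eq:index}
\cS^\circ\cap\cL_x\subseteq\cS^k\qquad\text{for }x\in\cM_k .
\end{equation}
For the reverse inclusion, let $S=LR$, where $L$ is admissible and $\sum_i\rho_i=k$. Let $L_1$ have columns $e_i+\lambda^{d-\rho_i}e_{i+1}$, and let $R_1$ have rows $e_i^T+\lambda^{\rho_i}e_{i+1}^T$, for $i=1,\dots,r$. These $\rho$-factors have rank $r$ on all of $\overline\C$. Put $L_t=(1-t)L+tL_1$ and $R_t=(1-t)R+tR_1$.

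The pairs $(t,\mu)$ at which $L_t(\mu)$ or $R_t(\mu)$ has rank less than $r$ form an algebraic subset of $\C\times\mathbb P^1(\C)$. Its projection onto $\C$ is algebraic, because $\mathbb P^1(\C)$ is projective. This projection omits $t=1$, so it is finite. For all small $t>0$, the factor $L_t$ is admissible and $L_tR_t\in\cS^\circ$. By \eqref{eq:index}, $L_tR_t\in\cS^k$, and letting $t\to0$ gives $S\in\overline{\cS^k}$.

A minimizer $x$ of $f$ on $\cM_k$ is a local minimizer on $\cM$. For generic $P$, Theorem \ref{thm:generic} and \eqref{eq:index} give $\cP_x(P)\in\cS^k$, so the infimum is attained.
\end{proof}

\section{Pencils and comparison with the Schur formulation}\label{sec:pencils}

Let $d=1$, $\F=\C$ and $P=A+\lambda B$. Now $W$ is an arbitrary $k$-dimensional subspace of $\C^m$, and $V^\perp$ is an arbitrary subspace of $W^\perp+\lambda W^\perp$ of dimension $2m-k-r$. Thus $\cM_k$ is a bundle of Grassmannians over a Grassmannian. Let $Q_2$ consist of the last $m-k$ columns of $Q\in U(m)$, and $Z_2$ of the last $2m-k-r$ columns of $Z\in U(2m-2k)$. Taking $W^\perp$ and $V^\perp$ to be the ranges of $Q_2$ and $(Q_2\oplus Q_2)Z_2$ defines a surjective submersion $U(m)\times U(2m-2k)\to\cM_k$, under which $f$ becomes
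\begin{equation}\label{eq:pencil}
\left\|Z_2^*\begin{bmatrix}Q_2^*A\\Q_2^*B\end{bmatrix}\right\|^2 .
\end{equation}
Composition with a submersion neither creates nor removes local minimality or second-order criticality. For pencils we therefore have a polynomial objective function on a product of two unitary groups whose second-order critical points, for generic input, all give local minimizers of the distance. Over $\R$ the same holds with orthogonal groups.

To compare with \cite{dnn}, let $m=n$ and $r=n-1$. The function minimized there is
\[
F(Q,Z)=\min_{1\le h\le n}F_h(Q,Z),\qquad
F_h(Q,Z)=\sum_{i>j}\|(QPZ)_{ij}\|^2+\|(QPZ)_{hh}\|^2,
\]
where $Q,Z\in U(n)$. The pencil associated with $(Q,Z)$ is $Q^*TZ^*$, where $T$ is obtained from $QPZ$ by zeroing the strictly lower triangular part and a diagonal entry of least norm. Item 2 of \cite[Theorem 3.4]{dnn} asserts in particular that a local minimizer of $F$ yields a local minimizer of \eqref{eq:problem}. This can fail already for $n=2$.

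\begin{example}\label{ex:local}
Consider
\[
P=\begin{bmatrix}1&0\\\lambda&2\end{bmatrix},\qquad
S_t=\begin{bmatrix}0&0\\t\lambda&2\end{bmatrix}.
\]
We have $F_1(I,I)=2$ and $F_2(I,I)=5$, so $F=F_1$ near $(I,I)$. If $z$ is the first column of $Z$, then $F_1(Q,Z)=\|Pz\|^2=2|z_1|^2+4|z_2|^2\ge2$. Hence $(I,I)$ is a local minimizer of $F$, and its pencil is $S_0$. However, each $S_t$ is singular, and $\|P-S_t\|^2=1+(1-t)^2<2$ for $0<t<2$. Thus $S_0$ is not a local minimizer of \eqref{eq:problem}.

The same input shows that genericity is needed in Theorem \ref{thm:generic}. The columns of $\widehat P$ are orthogonal, with norms $\sqrt2$ and $2$. The minimizer of $f$ on $\cM_0$ is therefore given by the span of the second column, and it also yields $S_0$.
\end{example}

For second-order critical points of $F$, no genericity assumption can restore the correspondence.

\begin{proposition}\label{prop:schur}
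There is a nonempty open set of complex $4\times4$ pencils $P$ with the following property. The function $F$ has a second-order critical point, near which it is smooth, whose associated pencil $S$ is not stationary: there is a smooth curve of singular pencils through $S$ along which the distance to $P$ has negative derivative at $S$.
\end{proposition}

The proof is in Appendix \ref{sec:app}. Proposition \ref{prop:schur} shows that Theorem \ref{thm:generic} depends on the choice of the manifold $\cM$, and does not hold for every exact parametrization of $\cS$.

\section{Conclusion}\label{sec:conclusion}

The Riemannian reformulation of the nearest singular pencil problem extends to real and complex matrix polynomials of every size and grade, and to every target rank. Pairs of subspaces with $W+\lambda W\subseteq V$ replace the generalized Schur form. They give an exact reformulation with a real-analytic objective function on a compact manifold, together with explicit derivatives and a retraction. For generic inputs, its second-order critical points are nondegenerate and correspond one-to-one to the local minimizers of the original problem, a property that the Schur formulation does not have. The results are theoretical, and a numerical comparison with the methods of \cite{dddg,dnn,oracle} remains to be carried out.

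\appendix
\section{Spurious second-order critical points of the Schur formulation}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:schur}]
Let $\cY$ be the set of $4\times4$ pencils $A+\lambda B$ with $\rank[\,A\ \ B\,]\le3$. These pencils have a constant left null vector and so are singular. Let $\cY_0$ consist of the $S\in\cY$ such that $\rank S(\mu)\le2$ for some $\mu$ with $|\mu|\le1$. Both sets are closed and invariant under unitary equivalence. Let $\mathcal T\subseteq\cY$ be the space of upper triangular pencils with zero last row, and put
\[
T_0=\begin{bmatrix}\lambda&1&0&0\\0&\lambda&0&1\\0&0&\lambda&0\\0&0&0&0\end{bmatrix}\in\mathcal T\cap\cY_0 .
\]
The matrix $T_0(\mu)$ has rank $2$ for $\mu=0$ and rank $3$ otherwise.

\emph{Step 1: a special Schur form.} Let $S\in\cY_0$ be close to $T_0$. A corresponding value $\mu$ is then close to $0$. We claim that there are unitary $Q,Z$ such that $T=QSZ$ satisfies
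\begin{equation}\label{eq:special}
T\in\mathcal T,\qquad T_{34}=0,\qquad T_{11}(\mu)=T_{22}(\mu)=T_{33}(\mu)=0,
\end{equation}
and that $Q,Z\to I$ as $S\to T_0$. Each transformation below aligns with a coordinate axis a vector that tends to that axis, so it can be chosen close to the identity.

First transform the rows so that the last one is zero. At $\mu$, the first three rows have a left null vector close to $e_3$. Transform them so that the third row is $(\lambda-\mu)c^T$, where $c$ is close to $e_3$, and transform the columns so that $c$ becomes a multiple of $e_3$. The submatrix in rows $1,2$ and columns $1,2,4$, evaluated at $\mu$, has a null vector close to the first coordinate vector. Transform these three columns so that the first is $(\lambda-\mu)b$, where $b$ is close to $e_1$ and is supported in rows $1,2$. Transform those two rows so that $b$ becomes a multiple of $e_1$. Finally, the entries $(2,2)$ and $(2,4)$ at $\mu$ are close to $0$ and $1$. Transform columns $2,4$ so that the former vanishes at $\mu$. This gives \eqref{eq:special}.

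\emph{Step 2: a cubic estimate.} Fix such a $T$ close to $T_0$. We show that every $T'\in\mathcal T$ with $\epsilon=\|T'-T\|$ small is within $O(\epsilon^3)$ of $\cY_0$.

For $z$ near $0$, the submatrix of $T'(z)$ in rows $1,2$ and columns $2,4$ is close to the identity. Its Schur complement in the first three rows of $T'(z)$ is a row $(s_1(z),s_3(z))$, indexed by the columns $1,3$. When $T'=T$ we have $s_3=T_{33}$, which has a simple zero at $\mu$. In general, therefore, $s_3$ has a zero $\mu'=\mu+O(\epsilon)$. Up to a bounded factor, $s_1(\mu')$ is the minor of $T'(\mu')$ in rows $1,2,3$ and columns $1,2,4$. By triangularity and \eqref{eq:special}, this minor is
\[
T'_{11}(\mu')\,T'_{22}(\mu')\,T'_{34}(\mu')=O(\epsilon^3).
\]
Subtracting the constant $s_1(\mu')$ from the $(3,1)$ entry of $T'$ makes the Schur complement vanish at $\mu'$. The resulting pencil belongs to $\cY_0$, as required.

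\emph{Step 3: second-order criticality.} Let $P$ be close to $T_0$, and let $S$ be a point of $\cY_0$ nearest to $P$. Then $\|S-T_0\|\le2\|P-T_0\|$, so Step 1 provides $Q,Z,T$. By Step 2 and the unitary invariance of $\cY_0$, there is a constant $C$ such that
\begin{equation}\label{eq:cubic}
\|Q'PZ'-T'\|^2\ge\|QPZ-T\|^2-C\|T'-T\|^3
\end{equation}
for all unitary $Q',Z'$ and all $T'\in\mathcal T$ near $T$. With $(Q',Z')=(Q,Z)$, this shows that $T$ is a critical point of the squared distance from $QPZ$ on $\mathcal T$. Hence $T$ is the orthogonal projection of $QPZ$ onto $\mathcal T$.

Now let $T'$ be the projection of $Q'PZ'$ onto $\mathcal T$, which is a Lipschitz function of $(Q',Z')$. Near $(Q,Z)$, inequality \eqref{eq:cubic} gives
\[
F_4(Q',Z')\ge F_4(Q,Z)-C'\|(Q'-Q,Z'-Z)\|^3
\]
for some constant $C'$. Thus $(Q,Z)$ is second-order critical for $F_4$. As $QPZ$ is close to $T_0$, its last diagonal entry is strictly the smallest in norm. Therefore $F=F_4$ near $(Q,Z)$, and the associated pencil is $S$.

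\emph{Step 4: $S$ is not stationary.} Near $T_0$, the set $\cY$ is the smooth manifold of $4\times8$ matrices of rank $3$. By the tubular neighbourhood theorem, for $P$ close to $T_0$ the squared distance to $P$ has exactly one critical point $\nu(P)$ on $\cY$ near $T_0$. The map $\nu$ is continuous and is the identity on $\cY$.

Fix a small $\tau\ne0$ and let $P_\tau=T_0+\tau e_3e_1^T\in\cY$. Its minor in rows $1,2,3$ and columns $1,2,4$ is the constant $\tau$, so $\nu(P_\tau)=P_\tau\notin\cY_0$. Since $\cY_0$ is closed, $\nu(P)\notin\cY_0$ for all $P$ in an open neighbourhood of $P_\tau$. For these inputs $S\ne\nu(P)$. The distance to $P$ thus has a descent direction at $S$ within $\cY$.
\end{proof}

\end{document}
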